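# A short proof of the UCB-classif guarantee for motor-task selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain-computer interface must find, within a short training session, the motor task that is easiest to distinguish from rest. Fruitet, Carpentier, Munos and Clerc introduced the bandit algorithm *UCB-classif* for this purpose. They showed with Vapnik-Chervonenkis (VC) theory that it spends only $O(\log N)$ of its $N$ rounds on sub-optimal tasks. We give a one-page proof of their theorem, with their constants, that cites only Hoeffding's inequality. It covers i.i.d. data when each task is scored by the best training rate of a linear classifier on at most $N^2$ samples. It also covers any other score that is assumed to satisfy their deviation bound, whose unspecified constant we fix explicitly. The best task is controlled through a single classifier. For the other tasks, one orthogonal projection takes the place of VC theory.

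## 1 Introduction

A brain-controlled button is pressed by imagining a movement, which a classifier detects in the user's EEG. The most detectable movement depends on the user, and every trial spent on another movement lengthens the training session. Fruitet, Carpentier, Munos and Clerc [1] treat the candidate movements as the arms of a bandit. Their algorithm, *UCB-classif*, presents the task whose estimated classification rate, increased by an exploration bonus, is largest. Their main theorem bounds the number of rounds lost to sub-optimal tasks.

The analysis of such an algorithm has two parts. The first is the short counting argument for upper confidence bounds [2], [3, Chapter 7]. The second, which holds the difficulty, is to control an estimate that is a maximum over infinitely many classifiers. In [1] this is done with VC inequalities.¹ The related bandit algorithm for model selection in [4] also rests on generalization bounds, and includes a complexity term in its index.

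The VC route [5] requires a ghost sample, random signs, Sauer's lemma and the VC dimension of half-spaces. A more elementary route considers the hyperplanes through $d$ data points, for features that have a density [6, Section 4.5]. Sample compression [7, 8, 9] is a general form of that idea. All of these aim to bound the error of a *learned classifier*.

The bandit needs less. It uses one number per task, the best training rate, and only one tail of that number. The best task must not look too bad, and one fixed classifier certifies this. The other tasks must not look too good, and for them it is enough to name $d+1$ sample points.

**Contributions.**

- We prove the theorem of [1] for i.i.d. data and the best linear training rate, with no assumption on the distributions. The proof uses no uniform convergence theorem, symmetrization, growth function or general position argument.
- We prove it for arbitrary scores under the deviation hypothesis of [1], with an explicit constant. This case is the textbook argument, and we include it to cover the whole statement.
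- For the best linear training rate on i.i.d. data, the same proof shows that the exploration parameter need not depend on the dimension.

The ingredients are classical, and the simplification lies in how little of them is needed. The optimism of an empirical optimum is standard in stochastic programming [10]. That $d+1$ support vectors determine a separator goes back to Vapnik and Chervonenkis (see [11]). The union bound over small subsamples comes from [7, 8]. The closest argument to our Lemma 1 is the proof in [9] that compression implies agnostic learnability.

Section 2 describes the model. Section 3 states the theorem and some variants, and Section 4 contains the whole proof of the theorem. The variants are proved in Appendix A.

## 2 Model and protocol

### 2.1 Tasks and classifiers

There are $K\ge2$ tasks and $N$ rounds. In round $t$ one task $k_t$ is presented, and $T_{k,t}$ is the number of presentations of task $k$ in rounds $1,\dots,t$.

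Task $k$ has a distribution $\mathcal D_k$ of pairs $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $d\ge1$ and the label $0$ stands for rest. The linear classifiers are the maps $h_w(x)=\mathbf 1\{w\cdot(x,1)>0\}$ with $w\in\mathbb R^{d+1}$. We write

$$r_k^*=\sup_w\ \mathbb P_{\mathcal D_k}\big(h_w(X)=Y\big),\qquad r^*=\max_k r_k^*,\qquad \Delta_k=r^*-r_k^*.$$

A task is sub-optimal if $\Delta_k>0$, and $T_N^*$ is the number of rounds given to optimal tasks. Logarithms are natural.

### 2.2 Scoring the tasks

Before round $t$, each task receives a score $\hat r_{k,t}$. The theorem of [1] assumes a deviation bound for these scores, and names i.i.d. data as a case where it applies. We treat both situations. Below, $a$ is the exploration parameter of the algorithm.

**(A) Assumed deviation bound.** There is a constant $b\le a/2$ such that, for each task $k$, each round $t$ after initialization and each $\delta\in(0,1)$, with probability at least $1-\delta$,

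$$|\hat r_{k,t}-r_k^*|\le\sqrt{\frac{b\log(1/\delta)}{T_{k,t-1}}}.\tag{1}$$

This is Equation 1 of [1], which has an unspecified $O(d)$ in place of $b$. We discuss the constant in Section 3.3. Under (A) the score is arbitrary, and the $r_k^*$ may be any numbers in $[0,1]$.

**(B) Independent data.** Each task has an i.i.d. sequence $(X_{k,i},Y_{k,i})_{i\ge1}$ with law $\mathcal D_k$. Its best training rate on $m$ samples is

$$\hat\rho_k(m)=\max_w\frac1m\sum_{i=1}^m\mathbf 1\{h_w(X_{k,i})=Y_{k,i}\}.$$

The score is $\hat r_{k,t}=\hat\rho_k(m_{k,t})$, for a possibly random sample size with $T_{k,t-1}\le m_{k,t}\le N^2$.

This is the score for which [1] states Equation 1, normalized by the sample size. The range of $m_{k,t}$ leaves room for the rest samples, since recording one of them per round gives $m_{k,t}\le2N$. The sequences of different tasks need not be independent of each other.

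The experiments of [1] use a cross-validated SVM as a substitute for this score. For that substitute, (A) remains a hypothesis, which we do not verify.

## 3 The bandit algorithm and its guarantee

### 3.1 The algorithm

Let $c(n)=\sqrt{a\log N/n}$ be the exploration bonus after $n$ presentations.

> **Parameters:** $a$, $N$, and $q=3$.
>
> Initialize with $q$ presentations of every task.
>
> In each round $t=qK+1,\dots,N$, present a task that maximizes $B_{k,t}=\hat r_{k,t}+c(T_{k,t-1})$, breaking ties arbitrarily.

Table 1: The algorithm *UCB-classif* of [1].

### 3.2 The guarantee

**Theorem 1.** *Let $N\ge2qK$ and $a\ge5(d+1)$, and assume (A) or (B). With probability at least $1-1/N$, every sub-optimal task satisfies $T_{k,N}\le8a\log N/\Delta_k^2$. In particular,*

$$T_N^*\ \ge\ N-\sum_{k:\,\Delta_k>0}\frac{8a\log(8NK)}{(r^*-r_k^*)^2}.\tag{2}$$

Inequality (2) is Theorem 1 of [1], with the sum read over the sub-optimal tasks.² The proof is in Section 4.

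### 3.3 Discussion of variants

None of the following is needed for Theorem 1.

**A bonus that ignores the dimension.** Assume (B) and $N\ge2qK$, and take any $a\ge2$. With probability at least $1-1/N$, every sub-optimal task satisfies

$$T_{k,N}\le1+\frac{(\sqrt a+2\sqrt{d+3})^2\log N}{\Delta_k^2}.$$

**Separate task and rest samples.** In an experiment, the protocol sets the labels. Suppose that task $k$ and rest provide two independent i.i.d. streams of features, and that the score uses the first $n=T_{k,t-1}$ and the first $n_0\in[n,N^2]$ of them respectively. Give the two classes fixed weights $\pi$ and $1-\pi$ in both the true and the training rates. Theorem 1 then holds with this model in place of (B).

**Other classifiers.** Under (B), Theorem 1 also holds for any countable class of VC dimension at most $d$. This extension uses the classical symmetrization argument, and we claim no simplification for it.

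**The constant in Equation 1.** VC theory gives deviation bounds at fixed sample sizes, so one may prefer to read (1) in that way. Suppose that $\hat r_{k,t}=\hat r_k(T_{k,t-1})$, and that for each fixed $n$ the variable $\hat r_k(n)$ satisfies (1) with $n$ in place of $T_{k,t-1}$. Theorem 1 again holds for $b\le a/2$. In this reading the constant is optimal: for any fixed $b>a/2$ and all large $N$, some such scores violate (2) with probability greater than $1/N$.

## 4 Proof of the theorem

We use one outside result.

**Hoeffding's inequality [12].** *Let $V_i\in[0,\omega_i]$ be finitely many independent random variables, and let $s>0$. Their sum exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/\sum_i\omega_i^2)$. The same bound holds for falling below the mean by more than $s$.*

Throughout, $D=d+1$.

### 4.1 The best training rate

**Lemma 1.** *Let $(X_i,Y_i)_{i\le m}$ be i.i.d. Let $\rho$ be the supremum of the true rates of linear classifiers, and $\hat\rho$ their best training rate. For every $\epsilon>0$,*

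$$\mathbb P(\hat\rho<\rho-\epsilon)\le e^{-2m\epsilon^2},\qquad \mathbb P\Big(\hat\rho>\rho+\epsilon+\frac Dm\Big)\le m^De^{-2m\epsilon^2}.$$

*Proof.* The rate $\hat\rho$ is at least the training rate of any fixed classifier. Apply Hoeffding's inequality to that classifier, and let its true rate increase to $\rho$. This gives the first bound.

For the second, put $z_i=(2Y_i-1)(X_i,1)\in\mathbb R^D$, so that $h_w$ labels point $i$ correctly whenever $w\cdot z_i>0$. Consider the sets $I\subseteq\{1,\dots,m\}$ with $1\le|I|\le D$, of which there are at most $m^D$. Let $w_I$ be the vector in the span of $(z_i)_{i\in I}$ with $w_I\cdot z_i=1$ for all $i\in I$. There is at most one such vector, and we set $w_I=0$ if there is none. We claim that

$$m\hat\rho=\max_I\ \#\{i:\ w_I\cdot z_i>0\}.\tag{3}$$

The inequality $\ge$ is clear. For the converse, let $S\ne\emptyset$ be the set of points labelled correctly by a best classifier on the sample. Lowering its intercept slightly and rescaling gives a vector $v$ with $v\cdot z_i\ge1$ for all $i\in S$. Take the shortest vector $v$ with this property, and let $L$ be the span of those $z_i$, $i\in S$, for which $v\cdot z_i=1$.

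Then $v\in L$. Otherwise, moving $v$ slightly toward its orthogonal projection on $L$ would shorten it and preserve every constraint. Choose among those $z_i$ a basis $(z_i)_{i\in I}$ of $L$. Then $1\le|I|\le D$ and $v=w_I$, which proves (3).

Now fix $I$ and condition on $(z_i)_{i\in I}$, which fixes $w_I$. The events $\{w_I\cdot z_i>0\}$, $i\notin I$, are independent, and each has probability at most $\rho$. By Hoeffding's inequality, more than $m(\rho+\epsilon)$ of them occur with probability at most $e^{-2m\epsilon^2}$. The points of $I$ add at most $D$ to the count in (3). A union bound over $I$ finishes the proof. ∎

### 4.2 The number of presentations

Number the tasks so that task 1 is optimal. Let $\xi$ be the event that, in every round $t>qK$,

$$\hat r_{1,t}\ge r^*-c(T_{1,t-1})\qquad\text{and}\qquad \hat r_{k,t}\le r_k^*+\tfrac32c(T_{k,t-1})\quad\text{for all }k\ne1.$$

**Step 1: the conclusion holds on $\xi$.** If a sub-optimal task $k$ is presented in a round $t>qK$, then

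$$r^*\le B_{1,t}\le B_{k,t}\le r_k^*+\tfrac52c(T_{k,t-1}),$$

so $T_{k,t-1}\le\frac{25}4a\log N/\Delta_k^2$. Since $\Delta_k\le1$ and $a\log N\ge1$,

$$T_{k,N}\le\max\Big\{q,\ 1+\frac{25a\log N}{4\Delta_k^2}\Big\}\le\frac{8a\log N}{\Delta_k^2}.$$

Summing over the sub-optimal tasks gives (2). It remains to show that $\mathbb P(\xi)\ge1-1/N$.

**Step 2: the probability of $\xi$ under (B).** For each $m\le N^2$, apply Lemma 1 with $\epsilon=c(m)$, using the first bound for task 1 and the second for the other tasks. There are at most $KN^2\le N^3$ bad events. Each has probability at most $N^{2D}N^{-2a}\le N^{-8D}$, so their union has probability less than $1/N$.

Outside this union, $\hat\rho_1(m)\ge r^*-c(m)$. For $k\ne1$ we also have $\hat\rho_k(m)\le r_k^*+\frac32c(m)$. This is trivial if $c(m)\ge1$, and otherwise it follows from $D/m\le c(m)^2/5\le c(m)/2$. As $c$ is decreasing and $m_{k,t}\ge T_{k,t-1}$, the event $\xi$ holds.

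**Step 3: the probability of $\xi$ under (A).** In each of the $N-qK$ rounds after initialization, apply (1) with $\delta=N^{-2}$ for task 1 and $\delta=N^{-3}$ for the other tasks. Since $b\le a/2$, the deviations are at most $c(T_{1,t-1})$ and $\sqrt{3/2}\,c(T_{k,t-1})$ respectively. Hence $\xi$ fails with probability at most

$$\frac{N-qK}{N^2}+\frac{KN}{N^3}\le\frac1N.$$

This proves Theorem 1. ∎

## 5 Conclusion

For linear classifiers scored by their best training rate on i.i.d. data, the guarantee for *UCB-classif* follows from Hoeffding's inequality and one projection. The dimension enters only through the overestimation of sub-optimal tasks, which is why the bonus does not have to contain it. A natural next question is to find conditions on the data under which the cross-validated SVM used in practice satisfies (A).

## Footnotes

¹ We did not have access to the supplement of [1], which contains the original proof. Our description of that proof follows the main text.

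² The value $q=3$ is the one used in [1]. The proof of (2) works for any $1\le q\le8a\log(8NK)$.

## Appendix A: Proofs of the variants

### A.1 A bonus that ignores the dimension

In Step 2, keep $\epsilon=c(m)$ for task 1, and take $\epsilon=\sqrt{(d+3)\log N/m}$ for the other tasks. Each bad event has probability at most $N^{-4}$, so their union has probability at most $K/N^2\le1/N$.

For $k\ne1$ we have $D/m\le\epsilon^2$, so outside this union $\hat\rho_k(m)\le r_k^*+2\epsilon$. Step 1 now shows that a sub-optimal task is presented after initialization only if

$$\Delta_k\le(\sqrt a+2\sqrt{d+3})\sqrt{\log N/T_{k,t-1}}.$$

This gives the stated bound, which is also larger than $q=3$. ∎

### A.2 Separate task and rest samples

Fix $n\le n_0$. Each task sample has weight $\pi/n$, and each rest sample has weight $(1-\pi)/n_0$. These weights sum to $1$ and are at most $1/n$, so their squares sum to at most $1/n$.

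The proof of (3) concerns only which points are correctly labelled, so (3) holds for weighted counts. Given the points of $I$, the weighted count over $i\notin I$ has mean at most $r_k^*$. The points of $I$ weigh at most $D/n$ in total. Lemma 1 therefore holds with $n$ in place of $m$, except that the number of sets $I$ is now bounded by $(n+n_0)^D\le N^{3D}$.

Repeat Step 2 with $\epsilon=c(n)$ over the at most $N^4$ triples $(k,n,n_0)$. The failure probability is at most $N^{4+3D-10D}\le1/N$. ∎

### A.3 Other classifiers

The first bound of Lemma 1 holds for any class. For the second we use Sauer's lemma [13]: a class of VC dimension at most $d$ labels $n$ points in at most $(n+1)^d$ ways.

Write $Z_i=(X_i,Y_i)$ and $f_h(Z_i)=\mathbf 1\{h(X_i)=Y_i\}$. Let $(Z_i')$ be an independent copy of the sample, and let $(\sigma_i)$ be independent uniform signs. Jensen's inequality, symmetry and Sauer's lemma give

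$$\mathbb E\sup_he^{\epsilon\sum_i(f_h(Z_i)-\mathbb Ef_h)}\le\mathbb E\sup_he^{\epsilon\sum_i\sigma_i(f_h(Z_i)-f_h(Z_i'))}\le(2m+1)^de^{m\epsilon^2/2}.$$

By Markov's inequality, $\mathbb P(\hat\rho>\rho+\epsilon)\le(2m+1)^de^{-m\epsilon^2/2}$. For $\epsilon=\frac32c(m)$ and $m\le N^2$, this is at most $N^{3d-5(d+1)}\le N^{-5}$. The union bound over the at most $N^3$ events of Step 2 gives $\mathbb P(\xi)\ge1-1/N$. ∎

### A.4 The constant in Equation 1

After initialization, $T_{k,t-1}$ lies in a fixed set of $N-qK$ integers. Step 3 therefore applies with a union over these integers in place of the union over rounds.

Now fix $b>a/2$. Choose $\eta\in(0,1)$ and $\gamma\in(1,2)$ with $a(1+\eta)^2\le b\gamma$. For large $N$, take

$$K=2,\qquad\Delta^2=\frac{32a\log(16N)}N,\qquad r_1^*=1,\qquad r_2^*=1-\Delta.$$

Then (2) asserts that $T_N^*\ge3N/4$.

Let $J$ be the set of integers in $[\eta^2N/128,\ \eta^2N/64]$, so that $\Delta\le\eta\,c(n)$ for $n\in J$. Take disjoint events $E_n$, $n\in J$, each of probability $N^{-\gamma}$. Set $\hat r_1(n)=1-\Delta-c(n)$ on $E_n$, and let every other score equal the true rate. For large $N$, all these scores lie in $[0,1]$.

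They also satisfy (1). For $\delta\ge N^{-\gamma}$ this holds because each score is exact with probability at least $1-N^{-\gamma}$. For smaller $\delta$ and $n\in J$, it holds because

$$\frac{b\log(1/\delta)}n\ge(1+\eta)^2c(n)^2\ge(\Delta+c(n))^2.$$

On $E_n$, once task 1 has been presented $n$ times, its index equals $r_2^*$. This is below the index of task 2, so task 1 is never presented again, and $T_N^*\le n<3N/4$. Thus (2) fails with probability at least $|J|N^{-\gamma}$, which exceeds $1/N$ for large $N$ because $\gamma<2$. ∎
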